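# How Far Can Individual Charging Take the Sparse Vector Technique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan, Mansour, and Stemmer introduced a sparse vector algorithm that does not halt. Instead, it deletes each record once that record has contributed to $k$ above-threshold answers. They used it to solve the *shifting heavy-hitters* problem. In both of their results the error contains the product $\log(1/\delta)\cdot\log m$, where $m$ is the length of the stream. We show that this product is necessary for the first task and unnecessary for the second. For inverse-polynomial $\delta$ we determine the optimal error of both, up to constant factors.

For threshold monitoring with deletions, the optimal error is $\Theta\big(\frac{\log m}{\varepsilon}(\sqrt{k\log(1/\delta)}+\log(1/\delta))\big)$, unless the threshold itself is smaller. Thus, already for $k=1$, every private algorithm pays a factor of $\log(1/\delta)$ for deleting records instead of halting.

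For shifting heavy-hitters on adaptively chosen streams, the optimal error is $\Theta\big(\frac1\varepsilon(\sqrt{k\log(1/\delta)}+\log(1/\delta)\log 2k)\big)$. Our algorithm attains this error with probability one, whatever the length of the stream and the size of the domain.

## 1 Introduction

Differential privacy limits how much one person's data can affect the outcome of a computation.

**Definition 1.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$ for all neighboring databases $S,S'$ and all events $F$.

Throughout the paper we write $\lambda=\ln(1/\delta)$.

**Sparse vector with deletions.** Algorithm `AboveThreshold` [DNRRV09] reads $m$ queries and halts at the first one whose value appears to exceed a threshold $t$. Its error is $O(\log m/\varepsilon)$. Algorithm `ThresholdMonitor` of Kaplan, Mansour, and Stemmer [KMS21] keeps running, and charges each above-threshold answer only to the records that contributed to it. We use its utility guarantee as the definition of a problem.

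**Definition 1.2.** A $(k,t,m)$-*monitor* holds a database $S$ and answers $m$ adaptively chosen queries $f_i:X\to\{0,1\}$ with $a_i\in\{\bot,\top\}$. The *counter* of a point $x$ before query $i$ is $\sum_{j<i:\,a_j=\top}f_j(x)$. Let $S_i$ consist of the records of $S$ whose counter is below $k$. We call these records *live*, and write $f_i(S_i)=\sum_{x\in S_i}f_i(x)$. The monitor has *error* $\alpha$ if for every database and every analyst, with probability at least $2/3$, all $i$ satisfy
$$a_i=\top\ \Rightarrow\ f_i(S_i)\ge t-\alpha,\qquad\qquad a_i=\bot\ \Rightarrow\ f_i(S_i)\le t+\alpha .$$

The error in [KMS21] is $\tilde O(\sqrt k\,\lambda\log m/\varepsilon)$. Cohen and Lyu [CL23] improved it to $O((\sqrt{k\lambda}+\lambda)\log m/\varepsilon)$.

For $k=1$, both bounds exceed the error of `AboveThreshold` by a factor of $\lambda$, although no record contributes to more than one $\top$. There is reason to suspect that this factor can be removed. The same factor appeared in the private greedy algorithms of Gupta et al. [GLMRT10], whose analysis is adapted in [KMS21], and there it was removed by Ghazi et al. [GKKMS24].

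### 1.1 Our contributions

In all lower bounds we assume that $0<\varepsilon\le1$, that $0<\delta\le(\varepsilon/k)^2$, and that $\delta$ is below a suitable constant. We do not optimize constants.

#### 1.1.1 Threshold monitoring

Our first result is that no algorithm removes the factor $\lambda$.

**Theorem 1.3.** *Let $\ell=\min\{\lambda,\ln(m+\varepsilon t)\}$. Suppose that $m\ge(k+\ell)^3$ and that $m,t$ exceed a suitable constant. Over a sufficiently large finite domain, every $(\varepsilon,\delta)$-differentially private $(k,t,m)$-monitor has error*
$$\Omega\left(\min\left\{t,\ \Big(\sqrt{k\min\{k,\lambda\}}+\ell\Big)\frac{\log m}{\varepsilon}\right\}\right).$$

Always answering $\top$ has error $t$. Together with [CL23], this shows that whenever $\delta\ge(m+\varepsilon t)^{-O(1)}$ the optimal error is
$$\Theta\left(\min\left\{t,\ (\sqrt{k\lambda}+\lambda)\frac{\log m}{\varepsilon}\right\}\right).$$
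For smaller $\delta$ the lower bound still holds, but we do not claim that it is tight.

A record contributes to few $\top$ answers, so there is little to learn from the answers that hit it. Our attack looks at the points that are *never* hit. Among many sparse random queries, some contain far more live records than expected. The monitor must answer $\top$ on these, and must answer $\bot$ on typical queries. Members of the database are therefore deleted faster than non-members. In each phase of the attack, a bound on the number of surviving members is halved, while a non-member survives with probability $3/4$.

After $L$ phases the survival probabilities are $2^{-L}$ and $(3/4)^L$. For $L$ a small multiple of $\lambda$, both are far above $\delta$, so their ratio is a real privacy loss of $\Omega(L)$.

**An obstacle.** *This attack uses about $2^L$ answers $\top$, so it needs $L\lesssim\log m$. What if the stream is short?*

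**Solution.** When $t$ is large, a single $\top$ can delete half of the database. The difficulty is that the monitor may spend its error on deleting whatever small structure we planted. We therefore use a database that is slightly unbalanced at *every* node of a binary tree, so that some imbalance remains wherever the monitor leads us. The attack ends at a leaf from which a record is conspicuously missing, and we show that no private algorithm can find such a leaf.

#### 1.1.2 The shifting heavy-hitters problem

Here each user $j\in[n]$ holds an element $x_{i,j}\in X$ at each time $i\in[m]$. The *weight* $w_i(x)$ is the number of users who hold $x$ at time $i$. After each step the algorithm reports a set of elements. It has *error* $\tau$ if it always reports the elements of weight at least $\tau$ and never reports an element of weight zero. The inputs may depend on earlier reports.

**Definition 1.4.** A stream is $(\sigma,k)$-*sparse* if every user holds an element of weight greater than $\sigma$ in at most $k$ steps.

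Accuracy is required on sparse streams only, and privacy is required on all streams. In [KMS21], both $\sigma$ and $\tau$ are of the order of the error of a monitor that answers $m|X|$ queries. By Theorem 1.3, a better monitor cannot take this reduction beyond the bound of [CL23]. A different algorithm does go further. Let
$$\Gamma=\frac{\sqrt{k\lambda}+\lambda\ln(2k)}{\varepsilon}.$$

**Theorem 1.5.** *Let $n\ge3$, $\varepsilon\le1$, and $\delta\le1/n$. For all integers $\sigma\ge0$ and $k\ge1$ there is an $(\varepsilon,\delta)$-differentially private algorithm with the following guarantee. On every $(\sigma,k)$-sparse stream, with probability one, it reports every element of weight at least $\sigma+O(\Gamma)$ and no element of weight at most $\sigma$.*

**Theorem 1.6.** *Let $m\ge k$, $|X|\ge2n$, and $\delta\ge(\varepsilon n)^{-O(1)}$. Suppose that an $(\varepsilon,\delta)$-differentially private algorithm has error $\tau$, with probability at least $2/3$, on every adaptively chosen $(1,k)$-sparse stream. Then $\tau=\Omega(\min\{n,\Gamma\})$.*

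Taking $\sigma=\lceil\Gamma\rceil$ gives the guarantee of [KMS21] with error $O(\Gamma)$, and Theorem 1.6 shows that this is optimal. Adaptivity of the stream is used only for the term $\lambda\ln(2k)$ of the lower bound.

**Example 1.7.** Let $\varepsilon=1$, and let $n,m,t,|X|,1/\delta$ be polynomially related.

| Task | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Monitoring, $k=1$ | $\log n$ | $\log^2n$ | $\Theta(\log^2 n)$ |
| Shifting heavy-hitters, $k=\log n$ | $\log n$ | $\log^2n$ | $\Theta(\log n\log\log n)$ |
| Shifting heavy-hitters, $k=\log^3 n$ | $\log^2 n$ | $\log^3n$ | $\Theta(\log^2 n)$ |

The two problems differ because sparsity limits how often a user comes *near* the threshold, whereas a monitor limits only the $\top$ answers. Our algorithm exploits this by charging users according to the true weights instead of the reports. It fades out overcharged users gradually, so that changing one user has a small total effect on the others.

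### 1.2 Related work

The best earlier bounds for shifting heavy-hitters are the one obtained from [CL23] and the bound $O(k\log(m|X|)/\varepsilon)$ of [GKKMS24], which is optimal for $\delta=0$. Cohen and Lyu discuss an $\Omega(\lambda)$ overhead for the natural way of repeating private tests. That statement concerns a particular algorithm, whereas Theorem 1.3 applies to all algorithms. The overhead also appears in later uses of monitors with $k=1$ [GGK+25].

Lower bounds for private selection [BU17, SU17] give $\Omega(\sqrt k\log m)$, which is only $\Omega(\log m)$ for $k=1$. Our first attack shares with [BU17] the idea of tracing random data through unusually heavy columns. The term $\sqrt{k\lambda}\log m/\varepsilon$ follows from known fingerprinting methods [BUV14, SU16, SU17], and Lyu and Talwar [LT24] proved its analogue for query release. We include a proof for completeness. The new term in Theorem 1.3 is $\ell\log m/\varepsilon$. A product of two logarithms was recently shown to be necessary for a different problem, continual counting [HL26].

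Our algorithm borrows two ideas from node-private graph analysis. One is to down-weight atypical users smoothly [SeU19]. The other is to test online, with the sparse vector technique, that there are few such users [JSW24]. Its noise is a variant of the bounded noise of Dagan and Kur [DK22]. They also showed that i.i.d. bounded unimodal noise cannot attain $O(\sqrt{k\lambda}/\varepsilon)$ when $k$ is close to $\lambda$. Theorem 1.6 gives an obstruction of this kind for arbitrary algorithms.

## 2 Preliminaries

**Notation.** For monitors, databases are multisets, and neighbors differ by adding or removing one record. An interactive algorithm is private if the view of every adversary is. For shifting heavy-hitters we use the definition for evolving data from [KMS21]. There, a user $j^*$ is fixed, and in each step the adversary submits two input vectors that differ only at $j^*$. The algorithm always receives the first vector or always receives the second, and the two resulting views must be $(\varepsilon,\delta)$-indistinguishable.

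**Group privacy.** Suppose that two executions differ in at most $g$ records or users. Changing these one at a time, and using $\delta/\varepsilon\le e^{-\lambda/2}/k$, we get for every event $F$
$$\Pr[F]\le e^{g\varepsilon}\left(\Pr{}'[F]+e^{-\lambda/2}/k\right).\tag{1}$$

**Known algorithms.**

**Theorem 2.1** ([DNRRV09]; see [KMS21]). *Draw $\hat t=t+\mathrm{Lap}(2/\eta)$. Given adaptively chosen queries $f_i$ of sensitivity $1$, halt at the first $i$ with $f_i(S)+\mathrm{Lap}(4/\eta)\ge\hat t$. This algorithm is $(\eta,0)$-differentially private.*

**Theorem 2.2** ([CL23, Theorem 2.10]). *Let $\eta<1$. Compare each counting query, plus $\mathrm{Lap}(1/\eta)$ noise, with the threshold, and remove a record after it contributes to $k'$ answers $\top$. For every $\delta'\in(0,1)$, this algorithm is $\big(O(\eta\sqrt{k'\ln(1/\delta')}+k'\eta^2),\ \delta'+2^{-\Omega(k')}\big)$-differentially private.*

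To get the upper bound quoted in the introduction, take $k'=k+\Theta(\lambda)$ and $\eta=\Theta(\varepsilon/\sqrt{k'\lambda})$. Set each query to zero on the points whose counter has reached $k$, which is possible because counters are determined by the transcript.

**Fingerprinting codes.**

**Theorem 2.3** ([Tar08]). *For every $N$ and $\xi\in(0,\frac12)$, one can sample $N$ binary words of length $O(N^2\ln(N/\xi))$, together with a tracing procedure, such that the following holds for every algorithm that receives a fixed subset of the words and outputs a word $y$.*

1. *Each index outside the subset is accused with probability at most $\xi$.*
2. *With probability at most $\xi$, nobody is accused although each coordinate of $y$ agrees with some received word.*

## 3 The Lower Bound for Threshold Monitoring

Fix a private monitor with error $\alpha$, under the assumptions of Theorem 1.3. By rounding up, we may assume that $\alpha$ is a positive integer. We call an execution *accurate* if it satisfies the implications in Definition 1.2. The theorem follows at once from three lemmas.

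**Lemma 3.1.** *If $\ell\le2\ln m$, then $\alpha=\Omega(\min\{t,\ell\log m/\varepsilon\})$.*

**Lemma 3.2.** *If $\ell>2\ln m$, then $\alpha=\Omega(\ell\log m/\varepsilon)$.*

**Lemma 3.3.** *If $k\ge120^2$, then $\alpha=\Omega(\min\{t,\sqrt{k\min\{k,\lambda\}}\log m/\varepsilon\})$.*

Lemma 3.3 is proved in Appendix A.

All of our databases include *padding*. This is a fixed public supply of distinct records, used to shift the values of queries. The attacks for Lemmas 3.1 and 3.2 start by asking the all-ones query $k-1$ times, on a database with more than $t+\alpha$ records. In an accurate execution all these answers are $\top$. From then on, a single $\top$ deletes every record that contributes to it.

### 3.1 Long streams

*Proof of Lemma 3.1.* Let $L=\lfloor\ell/20\rfloor$. We may assume that $L\ge10$. Suppose that $\alpha\le c\min\{t,\ell\ln m/\varepsilon\}$ for a small constant $c$. Choose positive integers $s\le(\ln m)/10$ and $g\le L/(4\varepsilon)$ with
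$$2\alpha<gs\le4\alpha .$$
Such integers exist because increasing one factor by $1$ at most doubles the product. For $0\le r\le L$ let
$$N_r=2s\cdot2^{L-r},\qquad p_r=\frac{s}{8N_r},\qquad M=\lceil2N_0e^{6s}\rceil .$$

**The instance.** A *row* is a vector $x\in\{0,1\}^{[L]\times[M]}$. Draw independent rows $x_0,x_1,\dots,x_{N_0}$ with independent entries, where entry $(r,j)$ is $1$ with probability $p_r$. The database $S$ consists of the padding and $g$ copies of each of $x_1,\dots,x_{N_0}$. The database $S'$ also contains $g$ copies of $x_0$.

In phase $r=1,\dots,L$ we ask one query for each $j\in[M]$. It counts the records whose entry $(r,j)$ is $1$, together with
$$u=\lfloor t+\alpha\rfloor+1-2gs\ge0$$
padding records of its own. The total number of queries is $k-1+LM\le m^{1/3}+m^{0.67}\ln^2m\le m$.

A query that contains at least $2s$ live rows has value greater than $t+\alpha$. A query that contains fewer than $s$ live rows has value at most $t+\alpha-gs<t-\alpha$. In an accurate execution, the first kind is answered $\top$ and the second kind is answered $\bot$.

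**A covering event.** Let $E$ be the event that, for every $r\in[L]$ and every choice of $N_r$ of the rows $x_1,\dots,x_{N_0}$, some query of phase $r$ contains at least $2s$ of the chosen rows. A fixed query does so with probability at least
$$\binom{N_r}{2s}p_r^{2s}(1-p_r)^{N_r}\ge16^{-2s}e^{-s/4}\ge e^{-6s}.$$
Hence $\Pr[\overline E]\le L\,2^{N_0}e^{-2N_0}\le1/6$.

Suppose that $E$ occurs and that the execution on $S$ is accurate. Then fewer than $N_r$ rows are live at the end of phase $r$. Otherwise, some query of that phase contained $2s$ of these rows, was answered $\top$, and deleted them. Moreover, every $\top$ deletes at least $s$ rows. Phase $r$ therefore has at most $N_{r-1}/s=1/(4p_r)$ answers $\top$.

**The test.** Say that a row *survives* if no query of the $L$ phases that contains it is answered $\top$. Let $F$ be the event that $x_0$ survives and fewer than $N_L$ of the other rows survive.

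In the execution on $S$, the row $x_0$ is independent of the other rows and of the answers. Given $E$ and accuracy, it survives each phase independently with probability at least $3/4$. Thus
$$\Pr_S[F]\ge\tfrac12(3/4)^L .$$
In the execution on $S'$, the $N_0+1$ rows are exchangeable. On $F$, the row $x_0$ is one of at most $N_L$ survivors. Thus
$$\Pr_{S'}[F]\le \frac{N_L}{N_0+1}\le2^{-L}.$$
Apply (1) for each fixed choice of the rows, and average. Since $e^{-\lambda/2}\le2^{-L}$, we get $\frac12(3/4)^L\le2e^{L/4}2^{-L}$. This is false for $L\ge10$. ∎

**Remark 3.4.** These queries are fixed in advance, so Lemma 3.1 holds even for monitors that see the whole stream before answering. The databases have size $O(mt)$.

### 3.2 Short streams

We first show how to select a nearly largest query at the cost of one $\top$.

**Claim 3.5.** *Let $q_1,\dots,q_d$ be counting queries that vanish on the padding. Suppose that their largest value $v$ on the live records is known to lie in $[A-W,A]$, for an integer $A\le t$. In an accurate execution, at most $d(\lceil W/\alpha\rceil+3)$ queries suffice to find a $q_i$ of value at least $v-3\alpha$. Exactly one answer is $\top$, and outside the padding that query equals $q_i$.*

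*Proof.* Take a fresh supply of padding. For $j=0,1,\dots,\lceil W/\alpha\rceil+2$, ask every $q_i$ together with $u_j=\lfloor t\rfloor-A+j\alpha$ padding records. Stop at the first $\top$. For the last $j$ we have $v+u_j>t+\alpha$, so a $\top$ occurs.

If it occurs at level $j$, then the selected query has value at least $t-\alpha-u_j$. Also, $v+u_j-\alpha\le t+\alpha$. For $j\ge1$ this is because level $j-1$ had no $\top$, and for $j=0$ it is because $v\le A$. The two inequalities give the claim. ∎

If no $\top$ occurs, we let the procedure select arbitrarily. It is then defined on every execution.

*Proof of Lemma 3.2.* Here $\varepsilon t\ge e^\ell-m\ge e^\ell/2$. Set
$$\kappa=2^{-25},\quad L=\lfloor\ell/4\rfloor,\quad b=\lfloor(\ln m)/10\rfloor\le L,\quad g=\lfloor\kappa L/(4\varepsilon)\rfloor,\quad U=4L/\kappa .$$
It suffices to rule out $\alpha=\lfloor gb/24\rfloor$.

**The instance.** For $u\in\mathbb Z$ let
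$$\varphi(u)=(1-e^{-\kappa})\,e^{-\kappa(|u+1/2|-1/2)}.$$
The total mass of $\varphi$ is $2$, and $\varphi(u)=\varphi(-1-u)$. Hence $\varphi$ is a probability distribution on the even integers, and also on the odd integers.

We label a complete binary tree of depth $L$ with random integers. The root gets $N_\emptyset=U2^L+u$, where $u\sim\varphi/2$. At an internal node $v$, draw $u_v$ from $\varphi$ restricted to the parity of $N_v$, and set
$$N_{v0}=\frac{N_v+u_v}2,\qquad N_{v1}=\frac{N_v-u_v}2 .$$
The vector $N\in\mathbb Z^{\{0,1\}^L}$ of leaf labels determines all the labels, and its probability is
$$\pi(N)=\tfrac12\,\varphi(N_\emptyset-U2^L)\prod_{v\text{ internal}}\varphi(N_{v0}-N_{v1})>0 .$$
Draw $b$ independent trees $N^1,\dots,N^b$. The database consists of the padding and $g\max\{N^h_y,0\}$ copies of $(h,y)$, for each tree $h$ and leaf $y$.

Call an internal node *flat* if $|u_v|\le1$. Given the labels above it, a node is flat with probability at most $2\kappa$. Let $E$ be the event that all draws have absolute value at most $U$ and every root-to-leaf path has fewer than $L/8$ flat nodes. Then
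$$\Pr[\overline E]\le b2^L\cdot2e^{-4L}+b2^L\cdot2^L(2\kappa)^{L/8}\le1/6 .$$
On $E$, induction on the depth gives $|N^h_v-U2^{L-|v|}|\le U$ for all nodes. In particular, no label is negative.

**The attack.** We keep a current node $v_h$ in each tree, starting at the root. In each of $L$ rounds we apply Claim 3.5 to the queries $q_z$, $z\in\{0,1\}^b$, where $q_z$ counts the records $(h,y)$ with $y$ below the child $v_hz_h$. Once $z$ is selected, the records below these children are deleted. We move each $v_h$ to its *other* child, whose records are all still live. Let $Y_h$ be the leaf reached in tree $h$.

In round $r$ we use $W=2gbU$ and $A=gbU(2^{L-r}+1)\le L^32^L/\varepsilon\le t$. These values are valid on $E$. The attack asks $k+O(L^22^b)\le m$ queries.

Let $e_y$ denote the unit vector at the leaf $y$, and define
$$Q_h=\frac{\pi(N^h+e_{Y_h})}{\pi(N^h)} .$$

**Accuracy makes some $Q_h$ large.** With probability at least $1/2$, the event $E$ occurs and the execution is accurate. Assume this. In each round, the selected child has a smaller label than its sibling in at most $3\alpha/g\le b/8$ trees. So there is a tree $h$ in which this happens in at most $L/8$ rounds. Discarding the flat nodes as well, at least $3L/4$ steps of the path to $Y_h$ enter a child whose label is smaller than its sibling's by at least $2$.

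Adding $e_{Y_h}$ changes $L+1$ factors of $\pi$. Each of the steps just described multiplies its factor by $e^\kappa$. Each remaining factor is multiplied by at least $e^{-\kappa}$. Hence $Q_h\ge e^{\kappa(L/2-1)}$, and so
$$\sum_h\mathbb E[Q_h]\ge\tfrac12e^{\kappa(L/2-1)}.\tag{2}$$

**Privacy makes every $Q_h$ small.** Fix $h$ and the other trees. The databases for $N^h=N$ and $N^h=N+e_y$ differ in at most $g$ records. By (1),
$$\begin{aligned}\mathbb E[Q_h]&=\sum_y\sum_N\pi(N+e_y)\Pr[Y_h=y\mid N]\\&\le e^{g\varepsilon}\sum_y\sum_N\pi(N+e_y)\left(\Pr[Y_h=y\mid N+e_y]+e^{-\lambda/2}\right)\\&=e^{g\varepsilon}\left(1+2^Le^{-\lambda/2}\right)\le2e^{\kappa L/4}.\end{aligned}$$
Since $b\le L$, this contradicts (2) once $L$ exceeds a constant. ∎

## 4 The Shifting Heavy-Hitters Problem

### 4.1 Algorithm `FadeOut` and its analysis

Set $a=\lambda/k$ and $\theta=2000\lambda/\varepsilon$. For $\xi\ge0$ define the increasing function
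$$G(\xi)=\theta\left(\frac{\xi}{\sqrt a\,(1+\xi)}+6\ln\Big(1+\frac\xi a\Big)\right).$$
Let $\mathcal D$ be the distribution of $\pm G(\xi)$, where the sign is uniform and $\xi$ is exponential with mean $1$. Finally, set
$$\Lambda=\ln(25nk/\delta),\qquad R=G(\Lambda),\qquad K=\lceil26\Lambda/\varepsilon\rceil .$$
Since $\delta\le1/n$, we have $\Lambda=O(\lambda+\ln k)$. Therefore $K=O(\Gamma)$ and $R\le\theta\sqrt{k/\lambda}+6\theta\ln(1+k\Lambda/\lambda)=O(\Gamma)$.

> **Algorithm `FadeOut`**
>
> Draw $\hat t=K/2+\mathrm{Lap}(4/\varepsilon)$. In each step $i$:
>
> 1. For each user $j$, let $\rho_i(j)$ be the $(k+1)$st largest of $w_1(x_{1,j}),\dots,w_i(x_{i,j})$, or $0$ if $i\le k$.
> 2. Let $H_i$ be the largest integer $h\ge0$ such that at least $h$ users have $\rho_i(j)\ge\sigma+h$. Let $s_i=\min\{H_i,\ \max_xw_i(x)-\sigma-K\}$.
> 3. If $s_i\ge1$, test whether $s_i+\mathrm{Lap}(8/\varepsilon)\ge\hat t$. If the test fires, or if $H_i\ge K$, become *silent*: report nothing in this step or in any later step.
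> 4. Let $\gamma_i(j)$ be $(\sigma+2K-\rho_i(j))/K$, clipped to $[0,1]$. Let
> $$z_i(x)=\max\Big\{0,\ \sum\nolimits_{j:\,x_{i,j}=x}\gamma_i(j)-\sigma-2K\Big\}.$$
> 5. For each $x$, draw $\nu\sim\mathcal D$ and clip it to $[-R,R]$. Report $x$ if $z_i(x)+\nu>R$.

An element with $z_i(x)=0$ is never reported, so Step 5 only needs to visit elements that some user holds.

Utility is immediate. On a $(\sigma,k)$-sparse stream, every $\rho_i(j)$ is at most $\sigma$. Then $H_i=0$, no test is made, and every $\gamma_i(j)$ equals $1$. So the algorithm reports all elements of weight above $\sigma+2K+2R$, and none of weight at most $\sigma+2K$.

For privacy, fix an adversary and a user $j^*$. We use superscripts $0$ and $1$ for quantities computed from the two streams that the adversary submits. Let $T$ be the first step with $\max\{H^0_T,H^1_T\}\ge K$, or $T=m+1$ if there is none. We need two lemmas.

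**Lemma 4.1.** *For every two streams that differ only in user $j^*$, the following hold.*

1. *$|H^0_i-H^1_i|\le1$ and $|s^0_i-s^1_i|\le1$ for all $i$.*
2. *At most $nk$ steps $i<T$ have $\max\{s^0_i,s^1_i\}\ge1$.*
3. *The differences $z^1_i(x)-z^0_i(x)$, over all $i<T$ and $x\in X$, have absolute value at most $3$. Their absolute values sum to at most $4k$, and at most $2nk$ of them are nonzero.*

**Lemma 4.2.** *Suppose that an adversary adaptively chooses a bounded number of pairs $(z^0,z^1)$ of reals, always satisfying $|z^1-z^0|\le3$ and $\sum|z^1-z^0|\le4k$. After each choice it learns whether $z^b+\nu>R$, for a fresh unclipped $\nu\sim\mathcal D$. Then its views for $b=0$ and $b=1$ are $(\varepsilon/2,\delta/100)$-indistinguishable.*

We first deduce the theorem. Lemma 4.1 is proved afterwards, and Lemma 4.2 is proved in Appendix B.

*Proof of Theorem 1.5.* For bits $b,b'$, define an auxiliary process $I(b,b')$ that sees both streams.

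- Before time $T$, it runs the test of Step 3 on $s^b_i$ whenever $\max\{s^0_i,s^1_i\}\ge1$, and becomes silent if the test fires.
- While it is not silent, it runs Step 5 on $z^{b'}_i$, but does not clip the noise for those $x$ with $z^0_i(x)\ne z^1_i(x)$.
- From time $T$ on, it is silent.

The processes $I(0,0)$ and $I(1,0)$ differ only in the values being tested, and the adversary can simulate everything else. By Theorem 2.1 and Lemma 4.1(1), they are $(\varepsilon/2,0)$-indistinguishable. In the same way, Lemmas 4.1(3) and 4.2 show that $I(1,0)$ and $I(1,1)$ are $(\varepsilon/2,\delta/100)$-indistinguishable.

Now run $I(b,b)$ and the real algorithm on stream $b$ with the same noise. Consider the following draws:

- the noise in $\hat t$;
- the noise in each test of $I(b,b)$;
- the noise in the first real test at a time $i\ge T$ with $s^b_i\ge K-1$;
- each unclipped draw from $\mathcal D$.

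By Lemma 4.1, there are at most $3nk+2\le5nk$ of these. Call a Laplace draw *bad* if its absolute value exceeds $\Lambda$ times its scale. Call a draw from $\mathcal D$ *bad* if it lies outside $[-R,R]$. Each draw is bad with probability $e^{-\Lambda}$, so with probability at least $1-\delta/5$ none is bad.

Assume that none is bad. Since $K/2-1\ge12\Lambda/\varepsilon$, each of these tests fires if its value is at least $K-1$, and does not fire if its value is at most $0$. Before time $T$, the extra tests of $I(b,b)$ therefore have no effect, and neither does clipping. So the two executions agree before time $T$.

From time $T$ on we have $H^b_i\ge K-1$, because $H^b_i$ is nondecreasing. A report at such a time requires an element of weight above $\sigma+2K$. But then $s^b_i\ge K-1$, and the test fires before anything is reported. So the two executions agree from time $T$ on as well.

Combining the comparisons, every event $F$ satisfies
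$$\Pr{}^0[F]\le\frac\delta5+e^{\varepsilon/2}\left(e^{\varepsilon/2}\Big(\Pr{}^1[F]+\frac\delta5\Big)+\frac\delta{100}\right)\le e^\varepsilon\Pr{}^1[F]+\delta .$$
The other direction is symmetric. ∎

*Proof of Lemma 4.1.* **Part 1.** Every weight differs by at most $1$ between the streams. Hence $|\rho^0_i(j)-\rho^1_i(j)|\le1$ for $j\ne j^*$. If $h\ge1$ users have $\rho_i\ge\sigma+h$ in one stream, then at least $h-1$ users have $\rho_i\ge\sigma+h-1$ in the other. This gives the bound for $H_i$, and the bound for $s_i$ follows.

**Part 2.** In such a step, some element has weight at least $\sigma+K$ in stream $0$. Since $H^0_i<K$, fewer than $K$ users have $\rho^0_i(j)\ge\sigma+K$. So some holder of this element has $\rho^0_i(j)<\sigma+K$. Including the current step, this user has held an element of weight at least $\sigma+K$ at most $k$ times. Charge the step to this user. No user is charged more than $k$ times.

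**Part 3.** Call a pair $(i,x)$ with $i<T$ *large* if $w_i(x)\ge\sigma+2K$ in both streams. On any other pair, both weights are at most $\sigma+2K$, and so $z^0_i(x)=z^1_i(x)=0$. In either stream, a user can have $\gamma_i(j)>0$ only on the first $k$ large pairs that the user holds.

The user $j^*$ therefore affects at most $2k$ large pairs, each by at most $1$.

Any other user $j$ holds the same large pairs in both streams. Its two contributions differ on at most $k$ of them, each time by at most $1/K$. They can differ only if $\rho^b_{T-1}(j)\ge\sigma+K$ for some $b$, since otherwise $\gamma_i(j)=1$ in both streams for all $i<T$. By the definition of $T$, there are fewer than $2K$ such users. Together they add at most $2$ to any one difference, and at most $2k$ to the sum.

Finally, the number of nonzero differences is at most $2k+(n-1)k\le2nk$. ∎

### 4.2 A matching lower bound

Reserve a distinct element of $X$ for each user, and call a user *idle* when holding that element. A stream is $(1,k)$-sparse if everybody is idle after step $k$. We group users into *blocks* of $g$ users who act together. Users outside the blocks are always idle. We may assume that $\tau$ is a positive integer.

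**Lemma 4.3.** *Under the assumptions of Theorem 1.6, $\tau=\Omega(\lambda\ln(2\min\{k,\lambda\})/\varepsilon)$.*

*Proof of Theorem 1.6.* If $k=O(\lambda)$, then Lemma 4.3 suffices. Otherwise $\lambda\ln(2k)\le\lambda\ln(2\lambda)+2\sqrt{k\lambda}$, so it remains to prove $\tau=\Omega(\min\{n,\sqrt{k\lambda}/\varepsilon\})$. We use the standard argument of [BUV14, SU16].

Suppose that this bound fails for a sufficiently small constant. Choose positive integers $g\le\lambda/(4\varepsilon)$ and $N\le c\sqrt{k/\lambda}$ with $\tau\le gN\le2\tau\le n$. For small $c$, Theorem 2.3 with $\xi=\delta$ gives $N$ words of length at most $k$.

Assign one word to each of $N$ blocks. At time $i$, a block holds a common element $\star$ if its $i$th bit is $1$, and is idle otherwise. Let $y_i$ indicate whether $\star$ is reported. In an accurate execution, each $y_i$ agrees with some word. Hence some block is accused with probability at least $1/(2N)$.

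If that block is always idle instead, it is accused with probability at most $\delta\le e^{-\lambda/2}/k$. Now (1) gives $1/(2N)\le2e^{-\lambda/4}/k$. This is false, since $N\le k$ and $\lambda$ is large. ∎

To prove Lemma 4.3, we look for two consecutive weights, counted in blocks, at which the frequency of reports jumps sharply. We keep only the blocks that were reported just above the jump, and repeat.

*Proof of Lemma 4.3.* Let $B=\frac14\min\{\lambda,\ln(\varepsilon n)\}=\Omega(\lambda)$, which we may assume is large. Set
$$D=1+\lfloor\log_8\min\{k,\sqrt B\}\rfloor,\qquad B_d=B/8^d,\qquad g=\lfloor B/(8\varepsilon)\rfloor,\qquad N=\lceil e^{2B}\rceil .$$
Then $gN\le n$ and $B_{D-1}\ge\max\{B/k,\sqrt B\}$. Suppose, for a contradiction, that $\tau\le gD$.

**The adversary.** It starts with $N$ *active* blocks and a *score* of $0$. Inactive blocks are idle. In each step it does the following.

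1. Let $M$ be the number of active blocks. Each active block holds an independent uniform choice among $M$ fixed unreserved elements. The *load* of one of these elements is the number of active blocks that chose it.
2. Let $r_d$ be the number of these elements that have load $d$ and are reported. Find the least $d\in\{0,\dots,D-1\}$ with
$$r_d\le Me^{-B_d}\qquad\text{and}\qquad r_{d+1}>Me^{-B_{d+1}}.$$
If there is none, deactivate all blocks and give up.
3. Keep active only the blocks that chose a reported element of load $d+1$. Add $B_d$ to the score. If the score is now at least $B$, the adversary *finishes*.

After the adversary finishes or gives up, everybody is idle. There are at most $8^{D-1}\le\min\{k,\sqrt B\}$ steps before that, so the stream is $(1,k)$-sparse.

The score stays below $2B$. A step that adds $B_d$ keeps at least an $e^{-B_d/8}$ fraction of the active blocks. So unless the adversary gives up, at least $Ne^{-B/4}\ge e^{7B/4}$ blocks remain active.

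**The adversary usually finishes.** In any step, a given element has load $D$ with probability
$$\binom MDM^{-D}(1-1/M)^{M-D}\ge D^{-D}/4\ge2e^{-B_D},$$
because $D=O(\ln B)$ and $B_D\ge\sqrt B/8$. Changing one choice changes the number of such elements by at most $2$. By McDiarmid's inequality, their number exceeds $Me^{-B_D}$ except with probability $\exp(-Me^{-2B_D}/2)\le\exp(-e^B)$.

An accurate algorithm reports all of these elements, and no element of load $0$. In that case $r_0=0$ and $r_D>Me^{-B_D}$, so a suitable $d$ exists. The adversary therefore finishes with probability at least $1/2$.

For a block $J$, let $F_J$ be the event that the adversary finishes with $J$ active. By averaging, some block $J$ satisfies
$$\Pr[F_J]\ge\tfrac12e^{-B/4}.$$

**Muting one block.** Consider a second experiment, in which the users of $J$ are always idle. The adversary still draws the choices of $J$ and counts them in the loads.

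Consider a step in which $J$ is active. Condition on the past, on the choices of the other blocks, and on the current reports. The choice of $J$ is still uniform, because the algorithm has not seen it.

Let $r'_d$ be the number of reported elements, among the $M$, that exactly $d$ other blocks chose. For $J$ to remain active with index $d$, it must choose one of these. In that case $r_d=r'_d-1$, so we must also have $r'_d\le Me^{-B_d}+1$. Hence $J$ remains active with index $d$ with probability at most $e^{-B_d}+1/M\le2e^{-B_d}$.

Since $\sum_{d<D}2e^{-B_d/2}\le2De^{-\sqrt B/2}\le1$, the process $\mathbf 1[J\text{ active}]\cdot e^{\text{score}/2}$ is a supermartingale. It starts at $1$, so $F_J$ has probability at most $e^{-B/2}$ in the second experiment.

We can pass between the two experiments by muting the $g$ users of $J$ one at a time. Each such change is an instance of the privacy game. By (1),
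$$\tfrac12e^{-B/4}\le e^{B/8}\left(e^{-B/2}+e^{-\lambda/2}\right)\le2e^{-3B/8},$$
which is false for large $B$. Thus $\tau>gD$, as required. ∎

## References

- [BU17] M. Bafna and J. Ullman. The price of selection in differential privacy. COLT 2017.
- [BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CL23] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.
- [DK22] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [GGK+25] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
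- [GKKMS24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
- [GLMRT10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. SODA 2010.
- [HL26] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [JSW24] P. Jain, A. Smith, and C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. IEEE S&P 2024.
- [KMS21] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. COLT 2021; arXiv:2010.00917.
- [LT24] X. Lyu and K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396.
- [SeU19] A. Sealfon and J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. NeurIPS 2019.
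- [SU16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM, 2008.

## A Proof of Lemma 3.3

We combine independent fingerprinting instances as in [BUV14]. We use the conjugate-prior calculation of [SU17] and the replication of records from [SU16].

Let $L=\min\{\lambda/2,\,k/120^2\}\ge1$. Suppose that $\alpha\le c\min\{t,\sqrt{kL}\ln m/\varepsilon\}$ for a small constant $c$. Choose positive integers
$$g\le L/\varepsilon,\qquad b\le(\ln m)/10,\qquad N\le\sqrt{k/L}/120$$
with $72\alpha\le gbN\le144\alpha\le t$.

For each $h\in[b]$, draw $p_h$ uniformly from $[0,1]^k$. Then draw $N$ independent rows $x\in\{0,1\}^k$ from the product distribution with mean $p_h$. The database consists of the padding and $g$ copies of $(h,x)$ for each such row. Let $c_{h,j}$ be the number of ones in column $j$ of group $h$.

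In round $j=1,\dots,k$, apply Claim 3.5 with $A=W=gbN$ to the queries
$$q_z(h,x)=\mathbf 1[2x_j-1=z_h],\qquad z\in\{\pm1\}^b .$$
Let $(z_{h,j})_h$ be the selected vector. We ask at most $147k2^b\le m$ queries. At most $k$ answers are $\top$, so no record is deleted before the attack ends.

**Accuracy.** Let
$$V=\sum_{h,j}z_{h,j}(2c_{h,j}-N),\qquad V^*=\sum_{h,j}|2c_{h,j}-N| .$$
The value of $q_z$ in round $j$ is $\frac g2\sum_h\big(N+z_h(2c_{h,j}-N)\big)$. So an accurate execution has $V\ge V^*-6\alpha k/g$, and every execution has $V\ge-V^*$. Each $c_{h,j}$ is uniform on $\{0,\dots,N\}$, which gives $\mathbb E[V^*]\ge kbN/2$. Since accuracy has probability at least $2/3$ on every database,
$$\mathbb E[V]\ge\mathbb E[V^*]/3-6\alpha k/g\ge kbN/12 .$$

Give a row $x$ of group $h$ the score $Z=\sum_jz_{h,j}(x_j-p_{h,j})$. Given the rows, the signs are independent of the means, and $p_{h,j}$ has expectation $(c_{h,j}+1)/(N+2)$. The expected sum of all $bN$ scores is therefore $\mathbb E[V]/(N+2)$. Hence some row has
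$$\mathbb E[Z]\ge\frac k{36N}>3\sqrt{kL}.$$

**Privacy.** Remove the $g$ copies of this row from the database. Given the means, the row is now independent of the signs, and Hoeffding's inequality gives $\Pr[Z\ge v]\le e^{-2v^2/k}$. By (1), in the original experiment
$$\mathbb E[Z]\le\sqrt{kL}+\int_{\sqrt{kL}}^ke^L\left(e^{-2v^2/k}+\frac{e^{-\lambda/2}}k\right)dv\le\sqrt{kL}+\sqrt k+1\le3\sqrt{kL}.$$
This is a contradiction. ∎

## B Proof of Lemma 4.2

Fix the coins of the adversary, and let $\Delta_i=z^1_i-z^0_i$ be the difference in its $i$th pair. For $s\in[0,1]$, consider the experiment that answers according to $z^0_i+s\Delta_i$. Fix a set $F$ of transcripts, and let $q(s)$ be its probability in this experiment.

The function $P(z)=\Pr[z+\nu>R]$ is continuously differentiable and takes values in $(0,1)$. Let $\psi_i$ be $P'/P$ if the $i$th answer is positive, and $-P'/(1-P)$ otherwise, evaluated at $z^0_i+s\Delta_i$. There are finitely many transcripts, so
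$$q'(s)=\mathbb E_s[\mathbf 1_F\cdot Z],\qquad\text{where }Z=\sum_i\Delta_i\psi_i .$$

**One answer.** Condition on the earlier answers, and define $\xi\ge0$ by $|z^0_i+s\Delta_i-R|=G(\xi)$. Let $r=1/G'(\xi)$. At this point $\min\{P,1-P\}=e^{-\xi}/2$ and $P'=re^{-\xi}/2$. Consequently,
$$\mathbb E[\psi_i]=0,\qquad|\psi_i|\le r,\qquad\mathbb E[\psi_i^2]\le r^2e^{-\xi}.$$
The two terms of $G'(\xi)=\theta\big(\frac1{\sqrt a(1+\xi)^2}+\frac6{a+\xi}\big)$ give two bounds:
$$\theta r\le\sqrt a\,(1+\xi)^2,\qquad\theta r\le(a+\xi)/6 .$$
Now apply $e^y\le1+y+\frac12y^2e^{|y|}$ to $y=\theta\Delta_i\psi_i$. Use the first bound for $y^2$ and the second for $e^{|y|}$. Since $|\Delta_i|\le3$ and $(1+\xi)^4e^{-\xi/2}\le124$, we obtain
$$\begin{aligned}\mathbb E\big[e^{\theta\Delta_i\psi_i}\big]&\le1+\tfrac12\Delta_i^2\,a(1+\xi)^4e^{-\xi}\,e^{a|\Delta_i|/6+\xi/2}\\&\le1+186\,a|\Delta_i|\,e^{a|\Delta_i|/6}\le e^{200a|\Delta_i|}.\end{aligned}$$

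**All answers.** It follows that $\exp\big(\sum_{i\le j}(\theta\Delta_i\psi_i-200a|\Delta_i|)\big)$ is a supermartingale in $j$. As $\sum_i|\Delta_i|\le4k$ on every transcript, $\mathbb E_s[e^{\theta Z}]\le e^{800\lambda}$. Using $Z\le\varepsilon/2+e^{\theta(Z-\varepsilon/2)}/\theta$, we get
$$q'(s)\le\frac\varepsilon2\,q(s)+\frac{e^{800\lambda-1000\lambda}}\theta\le\frac\varepsilon2\,q(s)+\frac\delta{2000}.$$
Integrating gives $q(1)\le e^{\varepsilon/2}q(0)+\delta/100$. The other direction is symmetric. ∎
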